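# Gain Drift in Barrier MRAC with Input Amplitude and Rate Limits: Exact Reachable Sets and the Critical Exponents 2 and 6

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the guarantees of the two-layer barrier Lyapunov function (BLF) model reference adaptive controller (MRAC) of Ghosh and Bhasin can be strengthened. That controller enforces amplitude and rate limits through an input filter with an adaptive gain. For every tuning and every invertible initial gain, we find exactly which gains can be approached from rest by commands that are arbitrarily small in both $\mathcal L_\infty$ and $\mathcal L_p$. For $p\le2$ the gain cannot move. For $2<p\le6$ it can be rotated and contracted. For $p>6$ it fills the whole ball allowed by the Lyapunov function, apart from a determinant sign condition under isotropic tuning. This yields the exact worst-case steady-state error for small steps in the disturbance-free loop, started from rest with an invertible feedforward matrix. With two or more inputs and $p>2$, that error is strictly larger than the error with the actuator disconnected. A second-order example shows that the drift can also break the state constraint while the published feasibility conditions hold.

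## I. Introduction

An adaptive controller for a safety-critical plant must respect bounds on the state, the input and the input rate, and it must still follow its reference model. A Lyapunov certificate for the bounds confines the controller parameters to a sublevel set. Whether the controller remains useful depends on where in that set the parameters can go.

State constraints are commonly treated with BLFs [2], and actuator limits by modifying the error signal or the reference model [3], [4]. Recent designs for rate limits include adaptive predictive control [5] and adaptive performance control [6]. Feasibility has been studied through non-existence conditions for known plants [7] and exact conditions for a barrier-function governor [8].

Ghosh and Bhasin [1] treat the input and its rate as states of a filter, place a barrier on each, and adapt the filter gain so that one Lyapunov function is nonincreasing for every command. Their theorem asserts constraint satisfaction and boundedness. It does not establish asymptotic tracking, which is their stated objective. It is natural to ask whether a finer analysis, a better tuning or an ideal initial gain would give more.

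This paper answers that question by computing the gains that small commands can produce. Classical examples of parameter drift rely on disturbances or unmodeled dynamics that invalidate the Lyapunov inequality [9], [10]. Here the inequality holds throughout.

Three ingredients are borrowed: averaging of adaptive laws [11], steering by small closed loops [12], [13], and turning a vector by many successive projections [14]. To our knowledge, the reachable sets and their critical exponents are new. The main contributions are as follows.

- **(i)** For all tunings and invertible initial gains, the gains reachable from rest are characterized exactly (Theorem 1). With at least two inputs, the answer changes at $p=2$ and again at $p=6$. Gain reversal also occurs in a general class of multi-input filters with gradient adaptation (Proposition 1).
- **(ii)** For the disturbance-free loop started from rest, with an invertible feedforward matrix, the worst small-step tracking error is computed (Theorem 2). With at least two inputs and $p>2$, every tuning is worse by this measure than applying no control.
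- **(iii)** The state-constraint assertion of [1, Theorem 1] is shown to fail, even with an exact model, no disturbance and an ideal initial gain (Theorem 3). Its amplitude and rate assertions are unaffected.

Throughout, $\|\cdot\|$ is the Euclidean or induced norm, and $\|\cdot\|_p$ is the $\mathcal L_p$ norm on the interval considered. We put $\|v\|_{(p)}=\max\{\|v\|_p,\|v\|_\infty\}$, so that $\|v\|_s\le\|v\|_{(p)}$ for $s\ge p$. The symbols $\Re$, $^*$ and $^\dagger$ denote the entrywise real part, the conjugate transpose and the pseudoinverse. The positive constants $c,C$ may change from line to line.

## II. Problem Formulation

As in [1], consider

$$\dot x=Ax+Bu+d,\qquad \dot x_r=A_rx_r+B_rr,\qquad e=x-x_r,\tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and piecewise continuous $r$. The matrices $A,A_r$ are Hurwitz, $B$ has full column rank, $A+BK_x=A_r$ and $BK_r=B_r$. The positive constants $\bar K_x,\bar K_r,\bar r,\bar d,\bar{\mathcal X}_r$ bound the norms of $K_x,K_r,r,d,x_r$.

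**State constraint:** $\|x(t)\|<\bar{\mathcal X}$.

**Input amplitude constraint:** $\|u(t)\|<\bar{\mathcal U}_1$.

**Input rate constraint:** $\|\dot u(t)\|<\bar{\mathcal U}_2$.

Let $M,\Gamma_u$ be symmetric positive definite. Put $a=\bar{\mathcal U}_1\sqrt{\lambda_{\min}(M)}$, $b=\bar{\mathcal U}_2\sqrt{\lambda_{\min}(M)}$ and $\alpha_0=b^2/a^2$. The *input layer* of [1] is

$$\ddot u+\dot u+\frac{b^2-\dot u^TM\dot u}{a^2-u^TMu}\,u=K_uv,\qquad
\dot K_u=-\frac{\Gamma_uM\dot u\,v^T}{b^2-\dot u^TM\dot u}.\tag{2}$$

Its command $v$ comes from the second layer, which satisfies

$$\begin{aligned}
v&=\hat K_xx+K_rr,\qquad \dot e_d=A_re_d+B(\hat K_x-K_x)x+d,\\
\dot{\hat K}_x&=\operatorname{proj}\Big(-\frac{\Gamma_xB^TPe_dx^T}{\bar{\mathcal E}_d'^2-e_d^TPe_d}-\sigma_x\Gamma_x\hat K_x\Big).
\end{aligned}\tag{3}$$

Here $A_r^TP+PA_r=-Q\prec0$, $\Gamma_x\succ0$ and $\sigma_x,\bar{\mathcal E}_d'>0$. The projection is inactive near $\hat K_x=0$.

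The feasibility conditions of [1] use a constant $\rho>0$ smaller than the distance from the spectrum of $A_r$ to the imaginary axis. With $\|u(t)\|$ replaced by its upper bound, they read:

**C1:** $\gamma:=1-\|B\|\bar K_x/\rho>0$.

**C2:** $\displaystyle\bar{\mathcal X}>\bar{\mathcal X}_r+\frac1\gamma\Big[\frac{\|B\|}{\rho}\big(\bar K_x\bar{\mathcal X}_r+\bar K_r\bar r+\bar{\mathcal U}_1\big)+\frac{2\lambda_{\max}(P)\bar d}{\lambda_{\min}(Q)}\Big]$.

As shown in [1], the function

$$V_\theta=\frac12\Big[\log\frac{a^2}{a^2-u^TMu}+\log\frac{b^2}{b^2-\dot u^TM\dot u}+\operatorname{tr}(K_u^T\Gamma_u^{-1}K_u)\Big]$$

satisfies $\dot V_\theta=-\dot u^TM\dot u/(b^2-\dot u^TM\dot u)\le0$. This proves both input constraints.

**Assumption 1.** The layer starts from $u(0)=\dot u(0)=0$, and $K_0=K_u(0)$ is invertible.

The Lyapunov inequality then gives

$$\operatorname{tr}\big(K_u(t)^T\Gamma_u^{-1}K_u(t)\big)\le\operatorname{tr}\big(K_0^T\Gamma_u^{-1}K_0\big).\tag{4}$$

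The objective is to find everything that can be added to (4) when the commands are small.

**Definition 1.** Let $1\le p\le\infty$. A matrix $K$ belongs to $\mathcal R_p(K_0)$ if, for every $\varepsilon>0$, some piecewise continuous $v$ on a finite interval, with $\|v\|_{(p)}\le\varepsilon$, steers $(u,\dot u,K_u)$ from $(0,0,K_0)$ to within $\varepsilon$ of $(0,0,K)$. We then write $K_0\rightsquigarrow K$. The same notation is used for singular initial gains.

**Remark 1.** Each set $\mathcal R_p(K_0)$ is closed, and the relation $\rightsquigarrow$ is transitive. For transitivity, first fix a command for the second step. By continuous dependence, it also works from nearby initial states. Then prefix a sufficiently accurate command for the first step.

## III. Methodology and Main Results

### A. Steering the gain

Choose an orthogonal matrix $O$ such that

$$\Gamma:=b^{-2}OM^{1/2}\Gamma_uM^{1/2}O^T=\operatorname{diag}(\lambda_1I,\dots,\lambda_kI),$$

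with distinct $\lambda_j>0$. Call the tuning *isotropic* if $k=1$, that is, if $M\Gamma_u$ is a multiple of $I$. In the variables $q=OM^{1/2}u/a$ and $L=OM^{1/2}K_u/a$, the layer becomes

$$\ddot q+\dot q+\frac{\alpha_0\beta\,q}{1-\|q\|^2}=Lv,\qquad
\dot L=-\frac{\Gamma\dot q\,v^T}{\beta},\qquad \beta=1-\frac{\|\dot q\|^2}{\alpha_0}.\tag{5}$$

Note that $\operatorname{tr}(L^T\Gamma^{-1}L)=\alpha_0\operatorname{tr}(K_u^T\Gamma_u^{-1}K_u)$. Let $L^{(j)}$ be the block of rows of $L$ associated with $\lambda_j$.

We repeatedly use a standard local estimate. Suppose that $\dot\zeta=\mathcal F\zeta+O(\|\zeta\|^2)+\phi(t)$ near the origin, with $\mathcal F$ Hurwitz. If $\|\zeta(0)\|$ and $\|\phi\|_\infty$ are small, a quadratic Lyapunov function gives

$$\|\zeta(t)\|\le Ce^{-ct}\|\zeta(0)\|+C\int_0^te^{-c(t-\tau)}\|\phi(\tau)\|\,d\tau.\tag{6}$$

For $\zeta(0)=0$, Young's inequality then gives $\|\zeta\|_s\le C\|\phi\|_s$ for $1\le s\le\infty$, uniformly in the length of the interval.

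The first two results hold for any layer of the form

$$\dot z=F(z,Lv),\qquad \dot L=-\Gamma h(z)v^T.\tag{7}$$

Here $\Gamma$ is symmetric positive definite, $F$ and $h$ are smooth and vanish at the origin, and their linearization $(\mathcal A,\mathcal B,\mathcal C)$ has $\mathcal A$ Hurwitz. Put $H(s)=\mathcal C(sI-\mathcal A)^{-1}\mathcal B$. Definition 1 and Remark 1 apply with $z$ in place of $(u,\dot u)$. For (5),

$$z=(q,\dot q),\qquad H(s)=g(s)I,\qquad g(s)=\frac{s}{s^2+s+\alpha_0}.$$

The following is classical averaging [11], with the size of the command recorded.

**Lemma 1.** Fix $\omega,s>0$ and $w\in\mathbb C^m$. Let $Y$ solve

$$Y'=-\tfrac12\Gamma\,\Re\{H(i\omega)Yww^*\},\qquad Y(0)=L(0).\tag{8}$$

If $z(0)=0$ and $v=\epsilon\Re(we^{i\omega t})$, then, as $\epsilon\to0$, the solution of (7) satisfies $z=O(\epsilon)$ and $L(t)=Y(\epsilon^2t)+O(\epsilon)$ on $[0,s/\epsilon^2]$. In particular, $L(0)\rightsquigarrow Y(s)$ for every $p>2$.

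*Proof.* Stop the solution if $\|L\|$ reaches $1+\max_{[0,s]}\|Y\|$. Until then, (6) gives $z=O(\epsilon)$, so $\dot L=O(\epsilon^2)$. Put

$$\tilde z=z-\epsilon\Re\{(i\omega I-\mathcal A)^{-1}\mathcal BLwe^{i\omega t}\}.$$

Then $\dot{\tilde z}=\mathcal A\tilde z+O(\epsilon^2)$, and hence $\tilde z=O(\epsilon e^{-ct}+\epsilon^2)$. It follows that

$$\dot L=-\tfrac{\epsilon^2}{2}\Gamma\,\Re\{H(i\omega)L(ww^*+ww^Te^{2i\omega t})\}+O(\epsilon^2e^{-ct}+\epsilon^3).$$

Integrate over $[0,t]$, where $t\le s/\epsilon^2$. The remainder contributes $O(\epsilon)$. The oscillating term contributes $O(\epsilon^2)$, by integration by parts. Gronwall's inequality gives the stated approximation, so the solution is never stopped when $\epsilon$ is small. Finally, $\|v\|_{(p)}=O(\epsilon^{1-2/p})\to0$. ∎

**Proposition 1.** Consider (7), and suppose that $H(i\omega)+H(i\omega)^*\succ0$ for some $\omega>0$. Let $p>2$.

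- (i) $L\rightsquigarrow L\Pi$ for every orthogonal projector $\Pi$.
- (ii) If $m\ge2$, then $\xi\eta^T\rightsquigarrow\xi\nu^T$ for every $\xi\in\mathbb R^m$ and all unit vectors $\eta,\nu$.

Thus, for $m\ge2$, the gain in any chosen unit direction $\eta$ can be reversed: $L\rightsquigarrow-L\eta\eta^T$.

*Proof.* Take a real unit vector $w=\eta$ in (8), and put $D=\frac12\Gamma\Re H(i\omega)$. Then

$$Y(s)=L(I-\eta\eta^T)+e^{-sD}L\eta\eta^T.$$

The matrix $-D$ is Hurwitz, because $\Gamma^{-1}D+D^T\Gamma^{-1}\succ0$. Let $s\to\infty$, and repeat over an orthonormal basis of $\ker\Pi$. This proves (i).

For (ii), join $\eta$ to $\nu$ by a great-circle arc of length $\vartheta$. Project successively onto $N$ equally spaced directions along it. The result is $\cos^N(\vartheta/N)\,\xi\nu^T$, which tends to $\xi\nu^T$. ∎

From now on, the layer is (5).

**Lemma 2.** Let $p>2$. Let $C_1,\dots,C_k\in\mathbb R^{m\times m}$ satisfy $\|C_j\|\le1$ and $\det C_j\ge0$. Then, for every $L$, the matrix with blocks $L^{(j)}C_j$ belongs to $\mathcal R_p(L)$.

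*Proof.* We first show that the blocks can be rotated independently.

Take $w=\sqrt{2\alpha_0/\omega}\,(\eta_1+i\eta_2)$ in Lemma 1, with arbitrary real vectors $\eta_1,\eta_2$. As $\omega\to0$, we have $g(i\omega)/\omega\to i/\alpha_0$. Equation (8) therefore tends to $Y'=\Gamma Y\Omega$, where $\Omega=\eta_2\eta_1^T-\eta_1\eta_2^T$. By closedness,

$$L\rightsquigarrow\big(L^{(j)}e^{t\lambda_j\Omega}\big)_{j=1}^k\qquad\text{for all }t\in\mathbb R.\tag{9}$$

By Remark 1, we can apply any element of the closed subgroup of $SO(m)^k$ generated by these motions. Its Lie algebra contains $(\lambda_j\Omega)_j$ for every skew matrix $\Omega$. There are three cases.

- If $k=1$, the subgroup is $SO(m)$.
- If $m\ge3$, commutators span $\mathfrak{so}(m)$. By induction, the Lie algebra contains $(\lambda_j^l\Omega)_j$ for all $l\ge1$ and all skew $\Omega$. The matrix $(\lambda_j^l)_{j,l=1}^k$ is invertible, so the subgroup is $SO(m)^k$.
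- If $m=k=2$, then (9) turns the two rows at different angular speeds. Turn them until they point the same way, assigning any direction to a zero row. Since $H(i\sqrt{\alpha_0})=I$, Proposition 1(ii) moves their common angle to any value $\vartheta$. A second use of (9) gives the angles $(\vartheta+\lambda_1t,\vartheta+\lambda_2t)$, which cover all pairs.

We now add contractions. Take $\omega=\sqrt{\alpha_0}$ and a real unit vector $w=\eta$. Lemma 1 multiplies block $j$ on the right by

$$I-(1-e^{-\lambda_js/2})\eta\eta^T,\tag{10}$$

and $s=\infty$ is allowed by closedness.

This operation can be confined to one block. Every other block has fewer than $m$ rows, so it can be rotated to annihilate $\eta$ beforehand and rotated back afterwards.

Finally, $\det C_j\ge0$ permits a singular value decomposition $C_j=R\Sigma R'$ with $R,R'\in SO(m)$. The diagonal matrix $0\preceq\Sigma\preceq I$ is a product of factors (10). ∎

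The next motion uses the nonlinearity of the amplitude barrier. It transfers gain from one direction to another.

**Lemma 3.** Let $p>6$, let $L_0$ be invertible, and put $G_0=L_0L_0^T$. Let $G_1\succ0$ satisfy $\operatorname{tr}(\Gamma^{-1}G_1)=\operatorname{tr}(\Gamma^{-1}G_0)$. Then there is $L_1\in\mathcal R_p(L_0)$ with $L_1L_1^T=G_1$ and $\det L_1\det L_0>0$.

*Proof.* The case $m=1$ is trivial, so assume $m\ge2$. Let $Z$ be the symmetric solution of $\Gamma Z+Z\Gamma=G_0-G_1$. Multiplying by $\Gamma^{-1}$ and taking traces gives $\operatorname{tr}Z=0$.

We first construct a loop $\chi$, based at the origin, such that

$$\oint d\chi\,\chi^T=0,\qquad \alpha_0\oint\|\chi\|^2\,d\chi\,\chi^T=Z.\tag{11}$$

Use coordinates $(s,t)$ in the plane spanned by an orthonormal pair $\eta_1,\eta_2$. For the positively oriented boundary of a region, Green's theorem gives

$$\oint d\chi\,\chi^T=\iint\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad
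\oint\|\chi\|^2d\chi\,\chi^T=\iint\begin{pmatrix}-2st&-s^2-3t^2\\3s^2+t^2&2st\end{pmatrix}.$$

Traverse the boundary of $[0,1]^2$ positively, and then that of $[0,1]\times[-1,0]$ negatively. The first integral vanishes, and the second equals $\eta_2\eta_2^T-\eta_1\eta_1^T$.

Every traceless symmetric matrix is a nonnegative combination of matrices of this form. Scaling and concatenating loops therefore gives (11). Parametrize $\chi$ smoothly with period one, pausing at the corners and at the origin.

Now take a large integer $N$, put $\epsilon=N^{-1/4}$, and let $\tau\ge1$. On $[0,N\tau]$, prescribe

$$q(t)=\epsilon\chi(t/\tau),\qquad f=\ddot q+\dot q+\frac{\alpha_0\beta q}{1-\|q\|^2}.$$

Solve $\dot L=-\Gamma\dot qf^TL^{-T}/\beta$ from $L_0$, and set $v=L^{-1}f$. This is an exact solution of (5) for as long as $L$ is invertible. The matrix $G=LL^T$ satisfies

$$\dot G=-\Gamma\Psi-\Psi^T\Gamma,\qquad
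\Psi=\frac{\alpha_0\,\dot q\,q^T}{1-\|q\|^2}+\frac{\dot q(\dot q+\ddot q)^T}{\beta}.$$

The right-hand side does not depend on $L$. By (11), the integral of $\Psi$ over one period is $\epsilon^4Z+O(\epsilon^6+\epsilon^2/\tau)$. Over part of a period it is $O(\epsilon^2)$. Hence

$$G(t)=G_0+\frac{t}{N\tau}(G_1-G_0)+O\Big(\epsilon^2+\frac1{\epsilon^2\tau}\Big).\tag{12}$$

Choose $\tau=\epsilon^{-2-\theta}$ with a fixed $0<\theta<p-6$. The error in (12) then tends to zero, so $G$ stays bounded and uniformly positive definite. Thus $L$ exists on the whole interval, its determinant keeps its sign, and $v=O(\epsilon)$.

The interval has length $\epsilon^{-6-\theta}$, so $\|v\|_{(p)}=O(\epsilon^{1-(6+\theta)/p})\to0$. The filter starts and ends at rest. Any limit point of $L(N\tau)$ is a suitable $L_1$. ∎

### B. The exact reachable sets

Put $\mathcal D=\{K:\det K\det K_0\ge0\}$ if the tuning is isotropic, and $\mathcal D=\mathbb R^{m\times m}$ otherwise.

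**Theorem 1.** Consider the input layer (2), with any $m\ge1$, any input limits and any symmetric positive definite $M,\Gamma_u$. Under Assumption 1, the following hold.

- (i) If $1\le p\le2$, then $\mathcal R_p(K_0)=\{K_0\}$.
- (ii) If $2<p\le6$, then
$$\mathcal R_p(K_0)=\{K\in\mathcal D:\ \|K^T\mu\|\le\|K_0^T\mu\|\text{ for every real eigenvector }\mu\text{ of }M\Gamma_u\}.$$
- (iii) If $6<p\le\infty$, then
$$\mathcal R_p(K_0)=\{K\in\mathcal D:\ \operatorname{tr}(K^T\Gamma_u^{-1}K)\le\operatorname{tr}(K_0^T\Gamma_u^{-1}K_0)\}.$$

*Proof.* We work with (5). The map $\xi\mapsto\mu=M^{1/2}O^T\xi$ takes the eigenvectors of $\Gamma$ onto those of $M\Gamma_u$, and $L^T\xi=K_u^T\mu/a$. The first two parts below show that no other gains are reachable. The third shows that every listed gain is reachable.

*Part 1: norm restrictions.* Let $\|v\|_\infty\le\varepsilon$, with $\varepsilon$ small. By (4), $L$ is bounded, so (6) gives $\|z\|_s\le C\|v\|_s$. In particular, $q,\dot q,\ddot q=O(\varepsilon)$, $\beta=1+O(\varepsilon^2)$ and $\dot\beta=O(\varepsilon^2)$. These bounds do not depend on the duration of the command.

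The update law and the Cauchy–Schwarz inequality give

$$\|L(t)-L_0\|\le C\|\dot q\|_2\|v\|_2\le C\|v\|_2^2.\tag{13}$$

This proves (i).

Next, let $\Gamma\xi=\lambda\xi$ with $\|\xi\|=1$. Put $y=\xi^Tq$ and $\ell=L^T\xi$. Then

$$\ddot y+\dot y+\frac{\alpha_0\beta}{1-\|q\|^2}\,y=\ell^Tv,\qquad \dot\ell=-\frac{\lambda\dot y}{\beta}\,v.\tag{14}$$

The function $S=\frac12\big(\|\ell\|^2/\lambda+\dot y^2/\beta+\alpha_0y^2\big)$ therefore satisfies

$$\dot S=-\Big(\frac1\beta+\frac{\dot\beta}{2\beta^2}\Big)\dot y^2-\frac{\alpha_0\|q\|^2}{1-\|q\|^2}\,y\dot y
\le-\tfrac12\dot y^2+C\|q\|^3|\dot y|\le C\|q\|^6.$$

Integrating from rest gives

$$\|L(t)^T\xi\|^2\le\|L_0^T\xi\|^2+C\|v\|_6^6.\tag{15}$$

This is the norm restriction in (ii). The one in (iii) is (4).

*Part 2: the determinant.* Suppose that the tuning is isotropic. Then (14) holds for every unit vector $\xi$. Along a given trajectory, (14) is a homogeneous linear system for $(y,\dot y,\ell)$. Since $\ell(0)\ne0$, this triple never vanishes.

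Let $W(y,\dot y)$ be a strict quadratic Lyapunov function for $\ddot y+\dot y+\alpha_0y=0$. For small $\varepsilon$, (14) gives

$$\frac{d}{dt}\big(\|\ell\|^2-W\big)\ge cW-C\varepsilon\sqrt W\,\|\ell\|,$$

with constants independent of $\xi$.

Initially $\|\ell\|^2>W$. At a first time of equality we would have $W>0$. If $C\varepsilon<c$, the derivative would then be positive just before that time, which is impossible. Hence $\ell(t)\neq0$ for every $\xi$ and $t$. Thus $L(t)$ remains invertible, and its determinant keeps its sign. Every reachable gain therefore lies in $\mathcal D$.

*Part 3: attainment.* Let $L_1$ satisfy the conditions in (ii). Then $L_1^{(j)}L_1^{(j)T}\preceq L_0^{(j)}L_0^{(j)T}$ for each $j$. Put $C_j=(L_0^{(j)})^\dagger L_1^{(j)}$. Since $L_0^{(j)}$ has full row rank, $L_0^{(j)}C_j=L_1^{(j)}$ and $C_jC_j^T\preceq I$.

If $k\ge2$, each $C_j$ is singular. If $k=1$, membership in $\mathcal D$ gives $\det C_1\ge0$. Lemma 2 now yields $L_0\rightsquigarrow L_1$ for every $p>2$. This completes (ii).

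Finally, let $p>6$ and let $L_1$ satisfy the conditions in (iii). Invertible matrices are dense in that set: perturb the zero singular values with suitable signs, and rescale. By closedness, we may assume that $L_1$ is invertible.

Choose $t\in(0,1]$ such that $tL_0$ and $L_1$ have the same value of $\operatorname{tr}(L^T\Gamma^{-1}L)$. Lemmas 2 and 3 give

$$L_0\rightsquigarrow tL_0\rightsquigarrow L_2,\qquad L_2L_2^T=L_1L_1^T,\qquad\det L_2\det L_0>0.$$

The matrix $L_1$ satisfies the conditions in (ii) relative to $L_2$. Hence $L_2\rightsquigarrow L_1$. ∎

**Remark 2.** The exponents describe time scales. Let $m\ge2$ and let the command have small amplitude $\epsilon$. By (13), a fixed change of gain takes time at least $c\epsilon^{-2}$. By (15), a fixed increase of $\|K_u^T\mu\|$ above its initial value, for an eigenvector $\mu$, takes time at least $c\epsilon^{-6}$. Lemma 1 attains the first order. Lemma 3 attains the second, with $\tau$ a large fixed multiple of $\epsilon^{-2}$.

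**Remark 3.** The exponent $6$ comes from the first nonquadratic term of the amplitude barrier. That term produces a cubic force, which appears in (11) and is squared in (15). Reversal, by contrast, uses only the linearization. By Proposition 1, it survives any change of barrier shape, damping or filter order within the class considered there.

### C. Consequences for the closed loop

**Assumption 2.** The matrix $K_r$ is invertible, $d\equiv0$, and $x,x_r,e_d,\hat K_x$ start at zero.

Consider reference inputs that consist of a *preamble* on some interval $[0,T)$, with $\|r\|_{(p)}\le\varepsilon$, followed by a constant value $\delta\eta$, with $\|\eta\|=1$. Define the worst relative steady-state error by

$$\mathcal J_p=\lim_{\delta\downarrow0}\ \lim_{\varepsilon\downarrow0}\ \sup\ \frac1\delta\limsup_{t\to\infty}\|e(t)\|,$$

where the supremum is over $T$, the preamble and $\eta$. The preamble is thus arbitrarily small even compared with the step. For $u\equiv0$, the corresponding quantity is $\mathcal J_{\rm off}=\|A_r^{-1}B_r\|$.

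**Theorem 2.** Under Assumptions 1–2, the closed loop (1)–(3) satisfies

$$\mathcal J_p=\max_{K\in\mathcal R_p(K_0)}\|E(K)\|,\qquad E(K)=\big(A_r^{-1}B-\alpha_0^{-1}A^{-1}BK\big)K_r.\tag{16}$$

If $m\ge2$ and $p>2$, then $\mathcal J_p>\mathcal J_{\rm off}$ for every tuning.

*Proof.* Put $\zeta=(z,x,e_d,\hat K_x)$. Near $\zeta=0$, the closed loop has the form

$$\dot\zeta=\mathcal F\zeta+\mathcal GLK_rr+\mathcal N(\zeta,L).\tag{17}$$

The matrices $\mathcal F,\mathcal G$ do not depend on $L$. The matrix $\mathcal F$ is block triangular, with diagonal blocks $\mathcal A$, $A$, $A_r$ and copies of $-\sigma_x\Gamma_x$, so it is Hurwitz. The smooth term $\mathcal N$ is $O(\|\zeta\|^2)$, uniformly on the compact set of gains allowed by (4).

*The preamble.* If $\|r\|_{(p)}\le\varepsilon$, then (6) gives $\|\zeta\|_{(p)}\le C\varepsilon$, and hence $\|v\|_{(p)}\le C\varepsilon$. By compactness and Definition 1, the distance from $K_u(T)$ to $\mathcal R_p(K_0)$ tends to zero with $\varepsilon$, uniformly over preambles.

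Conversely, prescribe $v$ with $\|v\|_{(p)}\le\varepsilon$. This determines $u$, and then $x,e_d,\hat K_x$. Again (6) gives $\|\zeta\|_{(p)}\le C\varepsilon$. The reference input $r=K_r^{-1}(v-\hat K_xx)$ reproduces this trajectory and satisfies $\|r\|_{(p)}\le C\varepsilon$. So every gain in $\mathcal R_p(K_0)$ is approached by preambles.

*The step.* Take $\varepsilon$ so small that $\|\zeta(T)\|\le\delta$. By (6), $\zeta=O(\delta)$ for all $t\ge T$. For frozen $L$ and small $\delta$, the implicit function theorem gives an equilibrium of (17) with

$$\zeta^\circ(L)=-\delta\mathcal F^{-1}\mathcal GLK_r\eta+O(\delta^2),\qquad \partial_L\zeta^\circ=O(\delta).$$

Its $\dot q$-component is zero. Consequently, $\tilde\zeta=\zeta-\zeta^\circ(L)$ satisfies

$$\|\dot L\|\le C\delta\|\tilde\zeta\|,\qquad \dot{\tilde\zeta}=\mathcal F\tilde\zeta+O(\delta\|\tilde\zeta\|).$$

It follows that $\tilde\zeta=O(\delta e^{-c(t-T)})$, and that $L$ converges to $L(T)+O(\delta^2)$. Therefore

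$$u(\infty)=\frac{\delta}{\alpha_0}K_u(T)K_r\eta+O(\delta^2),\qquad e(\infty)=\delta E(K_u(T))\eta+O(\delta^2).\tag{18}$$

The remainders are uniform over preambles and unit vectors $\eta$. This proves (16).

For the last assertion, choose a unit vector $\eta$ with $\|E(0)\eta\|=\mathcal J_{\rm off}$, and put $\nu=K_r\eta/\|K_r\eta\|$. By Proposition 1, both gains $\pm K_0\nu\nu^T$ are reachable. The parallelogram law gives

$$\mathcal J_p^2\ge\mathcal J_{\rm off}^2+\alpha_0^{-2}\|A^{-1}BK_0K_r\eta\|^2.$$

The last term is positive, because $B$ has full column rank and $K_0K_r$ is invertible. ∎

**Theorem 3.** For every $\Lambda>0$, there is an instance with $n=m=2$, $A=A_r$, $d\equiv0$ and $E(K_0)=0$ that has the following properties.

- (i) The hypotheses of [1, Theorem 1], including C1–C2, hold with $\bar{\mathcal X}=12$.
- (ii) A step preceded by an arbitrarily small preamble gives $\lim_{t\to\infty}\|x(t)\|>\Lambda$.
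- (iii) The same step without the preamble gives $\|x(t)\|<1$ for all $t$.

*Proof.* Let $N>0$, and take

$$A=A_r=\begin{pmatrix}-1&N\\0&-1\end{pmatrix},\qquad B=B_r=M=\Gamma_u=K_0=I,\qquad \bar{\mathcal U}_1=\bar{\mathcal U}_2=1.$$

All other initial conditions are zero. Then $K_x=0$ and $K_r=I$. Equation (3) gives $e_d\equiv0$ and $\hat K_x\equiv0$. Hence $v=r$, and the input layer does not depend on $N$.

Choose $\rho=\frac12$, $\bar K_x=\frac14$ and $\bar K_r=\bar r=\bar{\mathcal X}_r=1$. Choose $\bar d>0$ so that $2\lambda_{\max}(P)\bar d/\lambda_{\min}(Q)=\frac12$. Then $\gamma=\frac12$, and C2 reads $\bar{\mathcal X}>11$.

By Theorem 1, the rotation that takes $(1,0)^T$ to $(0,1)^T$ is a reachable gain for every $p>2$. Apply (18) with $N=0$ and the step $(\delta,0)^T$. It gives a fixed $\delta\in(0,\frac12)$ for which arbitrarily small preambles produce $u_2(\infty)\ge\delta/2$. The same commands produce the same input for every $N$.

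Choose $N$ so that $N\delta/2-1>\Lambda$. Then

$$x_1(\infty)=u_1(\infty)+Nu_2(\infty)>\Lambda.$$

Since $\|e^{A_rt}\|\le(1+Nt)e^{-t}$, a preamble of amplitude $\varepsilon<1/(2+2N)$ gives $\|x_r\|\le\delta+(1+N)\varepsilon<1$. Thus the assumed bounds on $r$ and $x_r$ hold. This proves (i) and (ii).

Without the preamble, the second row of $K_u$ remains $(0,1)$ and $u_2\equiv0$. Then $x_2\equiv0$, and $|u_1|<1$ gives $|x_1|<1$. ∎

**Remark 4.** The proof in [1] bounds its auxiliary error by $\|B\|\|u-v\|/\rho$. This step treats $\|e^{A_rt}\|$ as bounded by $e^{-\rho t}$, which can fail for nonnormal $A_r$. Theorem 3 shows that exact knowledge of the plant and ideal initialization do not repair the conclusion.

**Remark 5.** These limits concern leakage-free gain adaptation, and they do not apply to all constrained controllers. Following [10], add $-\sigma(K_u-K_0)$, with $\sigma>0$, to the update law in (2). Then $\dot V_\theta\le\frac\sigma4\operatorname{tr}(K_0^T\Gamma_u^{-1}K_0)$. The barriers remain finite at finite times, so both input limits still hold. Applying (6) to $(z,K_u-K_0)$ gives $\mathcal R_p(K_0)=\{K_0\}$ for every $p$. This removes the drift under small commands, but it does not correct the estimate discussed in Remark 4.

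## IV. Illustrative Examples

Both examples are evaluated analytically.

**An ideally initialized loop.** Let $n=m\ge2$, $A=A_r=-I$, $B=B_r=M=\Gamma_u=I$ and $K_0=\alpha_0I$. Then $E(K)=K/\alpha_0-I$ and $\mathcal J_{\rm off}=1$. Theorems 1 and 2 give the following values, where $\eta$ is any unit vector.

| Range of $p$ | Largest reachable gain norm | A worst gain | $\mathcal J_p$ |
|---|---|---|---|
| $1\le p\le2$ | $\alpha_0$ | $\alpha_0I$ | $0$ |
| $2<p\le6$ | $\alpha_0$ | $-\alpha_0\eta\eta^T$ | $2$ |
| $6<p\le\infty$ | $\alpha_0\sqrt m$ | $-\alpha_0\sqrt m\,\eta\eta^T$ | $1+\sqrt m$ |

In the last case, the preamble collects the gain of all $m$ channels into one channel and reverses its sign.

**The aircraft tuning of [1].** There $m=2$, $M=I$, $\Gamma_u=2I$, $\bar{\mathcal U}_1=1$ and $\bar{\mathcal U}_2=0.6$. Hence $\alpha_0=0.36$ and $\Gamma=\frac{50}{9}I$. For the layer command $v=\epsilon(\cos\omega t,\sin\omega t)^T$, equation (8) becomes

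$$Y'=-\frac{25}{9}\,Y\begin{pmatrix}\Re g(i\omega)&-\Im g(i\omega)\\ \Im g(i\omega)&\Re g(i\omega)\end{pmatrix}.$$

The gain follows a logarithmic spiral. For $\omega^2<\alpha_0$, one half-turn multiplies it by $-\exp\{-\pi\omega/(\alpha_0-\omega^2)\}$.

Take $\omega=0.05$, one of the command frequencies used in [1]. After a time of about $8.2/\epsilon^2$, the gain is approximately $-0.64K_0$, up to an error $O(\epsilon)$. The multiplier tends to $-1$ as $\omega\to0$.

## V. Conclusion

For the barrier input layer of [1], started from rest with an invertible gain, the gains reachable by small commands have been determined for every tuning and every $p\in[1,\infty]$. When commands are small only in amplitude, the Lyapunov ball (4) is exact, except for the determinant sign under isotropic tuning.

With two or more inputs, the gain can be reversed for $p>2$ and concentrated in one direction for $p>6$. Under Assumptions 1–2 and for $p>2$, no tuning then matches even the disconnected actuator in worst-case small-step tracking. Conditions C1–C2 also do not ensure the state constraint. A tracking guarantee for such loops therefore requires a change to the controller or a restriction on the commands. Determining the reachable gains for commands of a fixed, non-small amplitude remains open.

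## References

[1] P. Ghosh and S. Bhasin, "State constrained model reference adaptive control with input amplitude and rate limits," arXiv:2505.22346, 2025.

[2] K. P. Tee, S. S. Ge, and E. H. Tay, "Barrier Lyapunov functions for the control of output-constrained nonlinear systems," *Automatica*, vol. 45, no. 4, 2009.

[3] S. P. Kárason and A. M. Annaswamy, "Adaptive control in the presence of input constraints," *IEEE Trans. Automatic Control*, vol. 39, no. 11, 1994.

[4] S. Z. Yong and E. Frazzoli, "Asymptotic adaptive tracking with input amplitude and rate constraints and bounded disturbances," in *Proc. IEEE Conf. Decision and Control*, 2014.

[5] B. Dey, A. Dhar, S. K. Pandey, and A. Sengupta, "Adaptive MPC for constrained trajectory tracking of uncertain LTI system with input-rate limits," arXiv:2605.04656, 2026.

[6] P. S. Trakas and C. P. Bechlioulis, "Output feedback adaptive performance control," arXiv:2608.15758, 2026.

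[7] P. Trodden, J. M. Maestre, and H. Ishii, "On the limits of robust control under adversarial disturbances," arXiv:2507.03630, 2025.

[8] J. Yoon, H. Hussain, and A. M. Annaswamy, "Feasibility of simultaneous input-output constraints for tracking in a class of LTI systems: Part I," arXiv:2610.02151, 2026.

[9] C. E. Rohrs, L. Valavani, M. Athans, and G. Stein, "Robustness of continuous-time adaptive control algorithms in the presence of unmodeled dynamics," *IEEE Trans. Automatic Control*, vol. 30, no. 9, 1985.

[10] P. A. Ioannou and P. V. Kokotović, "Instability analysis and improvement of robustness of adaptive control," *Automatica*, vol. 20, no. 5, 1984.

[11] B. D. O. Anderson *et al.*, *Stability of Adaptive Systems: Passivity and Averaging Analysis*. MIT Press, 1986.

[12] R. W. Brockett, "On the rectification of vibratory motion," *Sensors and Actuators*, vol. 20, 1989.

[13] R. M. Murray and S. S. Sastry, "Nonholonomic motion planning: Steering using sinusoids," *IEEE Trans. Automatic Control*, vol. 38, no. 5, 1993.

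[14] Y. Aharonov and M. Vardi, "Meaning of an individual 'Feynman path'," *Physical Review D*, vol. 21, 1980.
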